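\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xo}{x^{\rm opt}}
\newcommand{\po}{\psi^{\rm opt}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\SFO}{\mathcal{SFO}}

\title{A short proof and a correction of the convergence theorem for the
stochastic smoothing accelerated gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Wang and Zhang on the stochastic smoothing accelerated
gradient (SSAG) method asserts an expected error of at most $d_1/N^2+d_2/N$
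after $N$ iterations, with explicit $d_1$ and $d_2$, on any closed convex set.
We show that this statement is false as printed: with the prescribed stepsizes,
the worst-case order is $\ln N/N$. We then give a short proof of the corrected
theorem, based on one recursion whose error term is a constant. The asserted
inequality holds under the original assumptions, with smaller constants, if one
stepsize parameter is held at its final value, or if one convex combination is
added to each iteration. For the unchanged method it holds once the squared
distance of the first iterate to the solution is replaced by the largest mean
squared distance. The complexities of $\cO(1/\epsilon)$ iterations and
$\cO(1/\epsilon^2)$ oracle calls follow on every closed convex set for the two
repairs, and on bounded sets for the unchanged method.
\end{abstract}

\noindent\textbf{Keywords:} Smoothing method, Stochastic approximation,
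Accelerated gradient method, Complexity, Stabilization

\section{Introduction}\label{sec:intro}

This paper concerns the nonsmooth convex composite problem
\begin{equation}\label{eq:problem}
\po:=\min_{x\in X}\{\psi(x):=f(x)+h(x)\}
\end{equation}
in the setting of Wang and Zhang \cite{WZ}:
\begin{itemize}
\item the set $X\subseteq\R^d$ is closed and convex, and may be unbounded;
\item the function $f$ is convex on $X$ and has a Lipschitz gradient;
\item the function $h$ is convex and continuous on $X$, and can be smoothed in
the sense of Definition~\ref{def:smooth};
\item the minimum is attained, and $\xo$ denotes any fixed minimizer.
\end{itemize}

At iteration $k$, the SSAG method of \cite{WZ} smooths $\psi$ with parameter
$\mu_k=\hat\mu/k$, averages $k$ outputs of a stochastic first-order oracle
($\SFO$), and takes an accelerated step to a pair $(y_k,z_k)$. In the notation
of Sects.~\ref{sec:smooth} and \ref{sec:method}, Theorem~1 of \cite{WZ} asserts
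that for every $N\ge1$,
\begin{equation}\label{eq:claim}
\E[\psi(y_N)-\po]\le\frac{d_1}{N^2}+\frac{d_2}{N},
\end{equation}
where, with $V:=\tilde\psi_{\mu_1}(y_1)-\tilde\psi_{\mu_1}(\xo)$,
\begin{align*}
d_1&=4V+4(K+2)\|z_1-\xo\|^2,\\
d_2&=(32\kappa\hat\mu+4\sigma^2)(1+1/e)+2\kappa\hat\mu
      +4(\cL/\hat\mu+2)\|z_1-\xo\|^2 .
\end{align*}
Since $d_1$ and $d_2$ depend on the first sample, one should either take their
expectations or condition on that sample. Our results cover both readings.

The proof in \cite{WZ} bounds the sum
\begin{equation}\label{eq:gap}
\sum_{k=2}^N\beta_k\left(\|z_{k-1}-\xo\|^2-\|z_k-\xo\|^2\right)
\end{equation}
by replacing the increasing weights $\beta_k$ with a common upper bound. This
step is invalid, because the differences can be negative. In fact
\eqref{eq:claim} is false for the parameters of \cite{WZ}, so either the bound
or the method has to be changed.

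The tools that we use for this purpose have a long history. Smoothing followed
by acceleration is due to Nesterov \cite{Nes}, and was put in a general
framework by Beck and Teboulle \cite{BT}. Our estimate for one iteration follows
the arguments of Tseng \cite{Tseng} and Lan \cite{Lan}, and stepsizes that
depend on the iteration limit are also used in \cite{Lan}. Hu et al.\
\cite{HKP} and Ouyang and Gray \cite{OG} treat increasing weights by means of a
bound on the mean squared distances of all iterates. Duchi et al.\ \cite{DBW}
combine randomized smoothing with accelerated dual averaging, which gives the
rate $\cO(1/N)$ for batches of size $N$. For general smoothing, Jalilzadeh et
al.\ \cite{JSBG} obtain this rate with batches of size
$\lfloor k^{1+\delta}\rfloor$, $\delta>0$. Adding a multiple of $\mu$ to the
smoothed objective is a device from deterministic analyses; see Bian and Wu
\cite{BW} and Nishioka and Kanno \cite{NK}.

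The danger of varying stepsizes on unbounded sets is known in online learning
from Orabona and P\'al \cite{OP}. Fang et al.\ \cite{FHPF} remove it by mixing
the iterate with the starting point, and we borrow their primal stabilization.
The closest lower bound to ours is that of Ou and Wang \cite{OW}, who exhibit a
logarithmic loss for the averaged iterates of AdaGrad and of stochastic gradient
descent.

Our contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:claim}, with smaller constants and no additional
assumption on the problem or the oracle, for each of two small repairs of the
method. The first uses Algorithm~1 of \cite{WZ} as it stands, with $\beta_k$
held at $\beta_N$. The second keeps all the parameters and adds a stabilization
step.
\item The same proof covers the unchanged method. It gives the rate $\cO(1/N)$
if $X$ is bounded and $\cO(\ln N/N)$ in general.
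\item The proof reduces to a recursion $\Phi_k\le\Phi_{k-1}+c$ with a constant
$c$, so no series has to be estimated to obtain the rate $\cO(1/N)$. It relies
on no result of the papers cited above.
\item We refute the printed theorem in dimension one, and show that the
logarithm for the unchanged method cannot be removed.
\end{itemize}

Sect.~\ref{sec:smooth} contains the assumptions, Sect.~\ref{sec:method} the
method and its analysis, and Sect.~\ref{sec:examples} the counterexamples. The
latter are verified in Appendix~\ref{app} and play no part in the convergence
proof.

\medskip\noindent\textbf{Notation and terminology.}
The norm and the inner product are Euclidean. A random point $y\in X$ with
$\E[\psi(y)-\po]\le\epsilon$ is called an $\epsilon$-approximate solution. A
function $F$ is $L$-smooth if $\nabla F$ is $L$-Lipschitz on $X$. In that case
integration along a segment gives
\begin{equation}\label{eq:descent}
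F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2,
\qquad x,y\in X.
\end{equation}
If $Q$ is the sum of an affine function and $\beta\|\cdot\|^2$, and $z$
minimizes $Q$ over $X$, then
\begin{equation}\label{eq:quad}
Q(u)=Q(z)+\langle\nabla Q(z),u-z\rangle+\beta\|u-z\|^2
\ge Q(z)+\beta\|u-z\|^2,\qquad u\in X.
\end{equation}

\section{Smoothing functions}\label{sec:smooth}

The definition and the assumption in this section are those of \cite{WZ}, where
many examples can be found.

\begin{definition}\label{def:smooth}
A family $\tilde\varphi_\mu$, $0<\mu\le\bar\mu$, of continuously differentiable
functions on $X$ is a smoothing function of a convex function $\varphi$, with
parameters $\kappa>0$, $K\ge0$ and $\cL>0$, if for all $x\in X$ and
$\mu,\nu\in(0,\bar\mu]$:
\begin{itemize}
\item[(a)] $\tilde\varphi_\mu(z)\to\varphi(x)$ as $z\to x$ and
$\mu\downarrow0$;
\item[(b)] $\tilde\varphi_\mu$ is convex;
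\item[(c)] $|\tilde\varphi_\mu(x)-\tilde\varphi_\nu(x)|\le\kappa|\mu-\nu|$;
\item[(d)] $\tilde\varphi_\mu$ is $L_\mu$-smooth, where $L_\mu:=K+\cL/\mu$.
\end{itemize}
\end{definition}

If $\tilde h_\mu$ is a smoothing function of $h$, then
$\tilde\psi_\mu:=f+\tilde h_\mu$ is one of $\psi$. From now on
$(\kappa,K,\cL)$ and $L_\mu$ refer to $\tilde\psi_\mu$.

\subsection{Stochastic gradients}

Given $x$ and $\mu$, the $\SFO$ draws a sample $\zeta$, whose law may depend on
$x$ and $\mu$, and returns a vector $G_\mu(x,\zeta)$.

\begin{assumption}\label{ass}
There is $\sigma>0$ such that, for all $x\in X$ and $\mu\in(0,\bar\mu]$,
\[
\E_\zeta\,G_\mu(x,\zeta)=\nabla\tilde\psi_\mu(x),\qquad
\E_\zeta\|G_\mu(x,\zeta)-\nabla\tilde\psi_\mu(x)\|^2\le\sigma^2 .
\]
\end{assumption}

\subsection{Smoothing properties}

Fix $\hat\mu\in(0,\bar\mu]$, let $\mu_k=\hat\mu/k$, and define
\[
F_k:=\tilde\psi_{\mu_k}+\kappa\mu_k-\po,\qquad k\ge1 .
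\]
The added constant leaves the gradients unchanged and makes the sequence
monotone.

\begin{lemma}\label{lem:shift}
For $k\ge1$ we have $0\le\psi-\po\le F_{k+1}\le F_k$ on $X$, and
$F_k(\xo)\le2\kappa\hat\mu/k$.
\end{lemma}

\begin{proof}
By (c), $F_{k+1}\le F_k$. Letting $\nu\downarrow0$ in (c) and using (a) gives
$|\tilde\psi_{\mu_k}-\psi|\le\kappa\mu_k$, that is,
$\psi-\po\le F_k\le\psi-\po+2\kappa\mu_k$.
\end{proof}

\section{SSAG method}\label{sec:method}

Let $t_0=0$ and $t_k=\frac12+(t_{k-1}^2+\frac14)^{1/2}$. In the notation of
\cite{WZ}, $t_k=1/\alpha_{k-1}$. Since $t_1=1$ and
$\frac12\le t_k-t_{k-1}\le1$, we have
\begin{equation}\label{eq:t}
t_k^2-t_k=t_{k-1}^2,\qquad \frac{k+1}{2}\le t_k\le k,\qquad k\ge1 .
\end{equation}
We write the method with a general centre $p_k\in X$. For $p_k=z_{k-1}$ it is
Algorithm~1 of \cite{WZ}, with the batch sizes $m_k=k$ and the relation
$\theta_k=2\alpha_{k-1}\beta_k$ prescribed there.

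\begin{algo}[SSAG]\label{alg}
Choose $N\ge1$ and $y_0=z_0\in X$. Perform the following steps for
$k=1,\dots,N$, and return $y_N$.
\begin{itemize}
\item[] Step 1. $x_k=(1-1/t_k)\,y_{k-1}+p_k/t_k$.
\item[] Step 2. $g_k=\frac1k\sum_{i=1}^kG_{\mu_k}(x_k,\zeta_{i,k})$, where the
samples are drawn independently given the past.
\item[] Step 3. $y_k=\operatorname{argmin}_{y\in X}
\big\{\langle g_k,y-x_k\rangle+\frac{\beta_k}{2}\|y-x_k\|^2\big\}$.
\item[] Step 4. $z_k=\operatorname{argmin}_{u\in X}
\big\{Q_k(u):=t_k\langle g_k,u-p_k\rangle+\beta_k\|u-p_k\|^2\big\}$.
\end{itemize}
\end{algo}

We consider the original rule (O) of \cite{WZ}, a frozen rule (F) and a
stabilized rule (S). All three have $p_1=z_0$, and the formulas for $p_k$ below
apply for $k\ge2$:
\begin{align*}
&\text{(O)} & \beta_k&=L_{\mu_k}+t_k, & p_k&=z_{k-1};\\
&\text{(F)} & \beta_k&=L_{\mu_N}+t_N, & p_k&=z_{k-1};\\
&\text{(S)} & \beta_k&=L_{\mu_k}+t_k, &
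p_k&=\tfrac{\beta_{k-1}}{\beta_k}\,z_{k-1}
     +\big(1-\tfrac{\beta_{k-1}}{\beta_k}\big)z_1 .
\end{align*}
In each case $\beta_k$ is nondecreasing and $\beta_k\ge L_{\mu_k}+t_k$.

Let $\E_k$ denote expectation conditional on the samples drawn before iteration
$k$. These samples determine $y_{k-1}$, $p_k$ and $x_k$. The error
$\delta_k:=g_k-\nabla F_k(x_k)$ is an average of $k$ conditionally independent
centred vectors, so Assumption~\ref{ass} gives
\begin{equation}\label{eq:noise}
\E_k\delta_k=0,\qquad \E_k\|\delta_k\|^2\le\sigma^2/k .
\end{equation}
Put
\[
a_0:=0,\qquad a_k:=t_k^2\,\E F_k(y_k)\ge0,\qquad r_k:=\E\|z_k-\xo\|^2,\qquad
c:=2\kappa\hat\mu+\sigma^2/2 .
\]
All expectations below are finite. Indeed, Steps 3 and 4 are projections and
$\nabla F_k$ is Lipschitz, so the iterates are square integrable by induction,
and $F_k$ grows at most quadratically.

\begin{lemma}\label{lem:step}
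Under Assumption~\ref{ass} and any of the three rules, for $1\le k\le N$,
\[
a_k+\beta_kr_k\le a_{k-1}+\beta_k\,\E\|p_k-\xo\|^2+c .
\]
\end{lemma}

\begin{proof}
We omit the index $k$ from $t,\beta,F,Q,g,\delta,p,x,y,z$. For $u\in X$, the
point
\[
T(u):=x+(u-p)/t=(1-1/t)\,y_{k-1}+u/t
\]
lies in $X$. Apply \eqref{eq:descent}, together with
$-\langle\delta,y-x\rangle\le\frac1{2t}\|\delta\|^2+\frac t2\|y-x\|^2$ and
$L_{\mu_k}+t\le\beta$. Then compare $y$ with $T(z)$ in Step 3, and finally use
\eqref{eq:quad} in Step 4. This gives
\begin{align*}
t^2F(y)-t^2F(x)-\tfrac t2\|\delta\|^2
&\le t^2\big(\langle g,y-x\rangle+\tfrac\beta2\|y-x\|^2\big)\\
&\le t\langle g,z-p\rangle+\tfrac\beta2\|z-p\|^2\ \le\ Q(z)\\
&\le t\langle g,\xo-p\rangle+\beta\|p-\xo\|^2-\beta\|z-\xo\|^2 .
\end{align*}
Since $\E_kg=\nabla F(x)$ and $F$ is convex,
\[
t^2F(x)+t\,\E_k\langle g,\xo-p\rangle\le t^2F(T(\xo))
\le t_{k-1}^2F(y_{k-1})+tF(\xo).
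\]
Take expectations in both displays and add them. By Lemma~\ref{lem:shift}, or by
$t_0=0$ if $k=1$, we have $t_{k-1}^2\E F(y_{k-1})\le a_{k-1}$. By
Lemma~\ref{lem:shift}, \eqref{eq:noise} and \eqref{eq:t}, the remaining error is
$tF(\xo)+\frac t2\E\|\delta\|^2\le ct/k\le c$.
\end{proof}

The next theorem is the corrected form of Theorem~1 of \cite{WZ}.

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold and let $N\ge1$. Let $R\ge0$ satisfy $R^2\ge r_1$
under rule {\rm(F)} or {\rm(S)}, and $R^2\ge\max_{1\le k\le N}r_k$ under rule
{\rm(O)}. Then
\begin{equation}\label{eq:main}
\E[\psi(y_N)-\po]\le\frac{4\,\E V+4KR^2}{N^2}
+\frac{8\kappa\hat\mu+2\sigma^2+4(\cL/\hat\mu+1)R^2}{N}.
\end{equation}
In particular, under {\rm(F)} or {\rm(S)} the left side is at most
$\E d_1/N^2+\E d_2/N$. If also $R^2\ge r_0$, then \eqref{eq:main} holds with
$\E V$ replaced by $0$.
\end{theorem}

\begin{proof}
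For $2\le k\le N$ we have
\[
\beta_k\,\E\|p_k-\xo\|^2\le\beta_{k-1}r_{k-1}+(\beta_k-\beta_{k-1})R^2 .
\]
This follows from $r_{k-1}\le R^2$ under (O), from $\beta_k=\beta_{k-1}$ under
(F), and from the convexity of $\|\cdot\|^2$ under (S). By
Lemma~\ref{lem:step}, the numbers $\Phi_k:=a_k+\beta_k(r_k-R^2)$ therefore
satisfy
\[
\Phi_k\le\Phi_{k-1}+c .
\]
Moreover $\Phi_1\le a_1=\E V+F_1(\xo)\le\E V+c$. With Lemma~\ref{lem:shift} and
\eqref{eq:t}, we conclude that
\[
\frac{N^2}{4}\,\E[\psi(y_N)-\po]\le a_N\le\Phi_N+\beta_NR^2
\le\E V+cN+\big(K+(\cL/\hat\mu+1)N\big)R^2 .
\]
This is \eqref{eq:main}. For $R^2=r_1$, its numerators are at most $\E d_1$ and
$\E d_2$, term by term. If $R^2\ge r_0$, then Lemma~\ref{lem:step} with $k=1$
gives $\Phi_1\le c$, which proves the last assertion.
\end{proof}

The complexity bounds can now be stated in terms of the deterministic quantity
$r_0=\|z_0-\xo\|^2$.

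\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[\rm(i)] Take $R=\sqrt{r_0+c}$ under rule {\rm(F)} or {\rm(S)}. Under rule
{\rm(O)}, assume that $X$ is bounded and take $R=\operatorname{diam}X$. Then
$y_N$ is an $\epsilon$-approximate solution of \eqref{eq:problem} for
\[
N=\left\lceil\frac{4c+4(\cL/\hat\mu+1)R^2+2R\sqrt{K\epsilon}}{\epsilon}
\right\rceil=\cO(1/\epsilon),
\]
and it is computed with $N(N+1)/2=\cO(1/\epsilon^2)$ calls to the $\SFO$.
\item[\rm(ii)] Under rule {\rm(O)} and for arbitrary $X$, inequality
\eqref{eq:main} holds with $R^2=r_0+2c\ln(N+1)$ and with $\E V$ replaced by $0$.
Thus the expected error is $\cO(\ln N/N)$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Lemma~\ref{lem:step} with $k=1$ and $\beta_1\ge1$ give $r_1\le r_0+c$. Hence
in each case Theorem~\ref{thm} applies with $\E V$ replaced by $0$. Since
$N\ge2R\sqrt{K/\epsilon}$, we have $4KR^2/N^2\le2R\sqrt{K\epsilon}/N$, and the
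bound is at most $\epsilon$.

(ii) As in \cite{NK}, we divide the recursion by the increasing weight. Because
$a_{k-1}\ge0$, Lemma~\ref{lem:step} gives by induction
\[
\frac{a_k}{\beta_k}+r_k\le r_0+\sum_{j=1}^k\frac{c}{\beta_j}
\le r_0+\sum_{j=1}^k\frac{2c}{j+1}\le r_0+2c\ln(k+1).
\]
Now apply Theorem~\ref{thm}.
\end{proof}

\begin{remark}
The proof of \eqref{eq:main} uses Lemma~\ref{lem:step} only for $k\ge2$, so it
remains valid conditionally on the first sample. Under (F) and (S) this gives
the conditional reading of \eqref{eq:claim}, with the random $d_1$ and $d_2$.
Rule (S) does not use $N$ and has the same first iteration as (O). It therefore
satisfies \eqref{eq:claim} at every step of a single run, with the very same
$d_1$ and $d_2$ as in \cite{WZ}.
\end{remark}

\begin{remark}
The analysis in \cite{WZ} passes through four lemmas and then treats four sums
separately. Here the sum caused by the change of $\mu_k$ does not arise, because
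$F_k$ is monotone. The martingale sum does not arise, because expectations are
taken within each step. The variance and the smoothing bias together cost at
most $c$ per iteration, and \eqref{eq:gap} is absorbed in $\Phi_k$. As a
by-product, the coefficient of $\kappa\hat\mu$ drops from about $45.8$ to $8$,
and that of $\sigma^2$ from about $5.5$ to $2$.
\end{remark}

\section{Counterexamples}\label{sec:examples}

We now show that rule (O) cannot be given the same guarantee as (F) and (S). For
$0<\lambda\le1$, take
\begin{equation}\label{eq:example}
\begin{gathered}
X=\R,\qquad f=0,\qquad h(x)=\lambda|x|,\qquad
\tilde h_\mu(x)=\lambda\sqrt{x^2+\mu^2},\\
G_\mu(x,\zeta)=\tilde h_\mu'(x)+\zeta,\qquad
\hat\mu=\bar\mu=1,\qquad y_0=z_0=\xo=0,
\end{gathered}
\end{equation}
where $\zeta$ has mean $0$ and variance $1$. Definition~\ref{def:smooth} holds
with $(\kappa,K,\cL)=(\lambda,0,\lambda)$, Assumption~\ref{ass} holds with
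$\sigma=1$, and the minimizer is unique.

\begin{proposition}\label{prop}
Apply Algorithm~\ref{alg} with rule {\rm(O)} to \eqref{eq:example}.
\begin{itemize}
\item[\rm(i)] Let $\zeta$ be uniform on $\{-1,1\}$. Then $d_1\le6$ and
$d_2\le55$ for every $\lambda$ and every outcome. However, for each $N\ge5$
there is $\lambda\in(0,1]$ such that
\[
\E[\psi(y_N)-\po]\ge\frac{\ln(N/4)}{768\,N}.
\]
The same is true with $X=[-2N,2N]$ in place of $\R$.
\item[\rm(ii)] Let $\lambda=1$. The law of $\zeta$ can be chosen as a function
of $\mu$ alone, with mean $0$ and variance $1$, so that
\[
\limsup_{N\to\infty}\frac{N}{\ln N}\,\E[\psi(y_N)-\po]\ge\frac1{1024}.
\]
\end{itemize}
\end{proposition}

Part (i) contradicts \eqref{eq:claim}, in both readings, for large $N$. The
example belongs to the first model class of \cite{WZ}, since
$h(x)=\E[\lambda|x|+\zeta x]$ and the oracle differentiates a smoothing function
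of the integrand. Part (ii) shows that under Assumption~\ref{ass} alone,
\eqref{eq:claim} cannot be rescued by any constants $d_1,d_2$, even if they may
depend on the whole instance. Its oracle is artificial and is not one of the
constructions in \cite{WZ}. Both parts concern very large $N$, and neither bears
on the numerical results of \cite{WZ}.

\section{Conclusions}

One recursion with a constant error term gives the convergence rates of the SSAG
method. With the original parameters the rate is $\cO(1/N)$ on bounded sets,
while on general closed convex sets the worst-case order is exactly $\ln N/N$.
Freezing $\beta_k$ or stabilizing the centre restores the inequality and the
complexity orders claimed in \cite{WZ}, for the whole class of problems
considered there.

\appendix
\section{Proof of Proposition~\ref{prop}}\label{app}

The idea of part (i) is that the noise displaces the iterate by about
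$\sqrt{\ln N}$, which a slope of order $\sqrt{\ln N}/N$ is too weak to undo.
The same mechanism appears in \cite[Theorem~3.10 and Remark~3.12]{OW}. Oracles
with rare pulses, as in part (ii), are also used in that paper.

In \eqref{eq:example} we have $\beta_k=\lambda k+t_k\in[t_k,3t_k]$, and the
iteration reads
\[
z_k=z_{k-1}-\frac{t_k}{2\beta_k}\,g_k,\qquad
t_k^2y_k=t_{k-1}^2y_{k-1}+t_kz_{k-1}-\frac{t_k^2}{\beta_k}\,g_k .
\]
Summing, and using $\sum_{j=k+1}^Nt_j=t_N^2-t_k^2$, we find
\[
y_N=-\sum_{k=1}^Nw_kg_k,\qquad
w_k:=\frac{t_k}{2\beta_k}\cdot\frac{t_N^2-t_k^2+2t_k}{t_N^2}.
\]
The first factor of $w_k$ lies in $[\frac16,\frac12]$. The second lies in
$[0,2]$, because $2t_k-t_k^2\le1\le t_N^2$. It is at least $\frac34$ when
$k\le N/4$, because then $t_k\le t_N/2$. Since also
$|g_k-\delta_k|\le\lambda$, the sum $S:=\sum_{k=1}^Nw_k\delta_k$ satisfies
\begin{equation}\label{eq:w}
0\le w_k\le1,\qquad w_k\ge\tfrac18\ \text{ for }k\le N/4,\qquad
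|y_N|\ge|S|-\lambda N .
\end{equation}

\medskip\noindent(i) Since $x_1=0$, we have $|g_1|=1$. Hence $|y_1|\le1$,
$|z_1|\le\frac12$ and $V\le1$, which gives $d_1\le6$ and
$d_2\le36(1+1/e)+2+3\le55$.

The variable $S$ is a linear combination of independent signs, so
$\E S^4\le3(\E S^2)^2$. By H\"older's inequality and \eqref{eq:w},
\[
(\E|S|)^2\ge\frac{(\E S^2)^3}{\E S^4}\ge\frac{\E S^2}{3}
=\frac13\sum_{k=1}^N\frac{w_k^2}{k}\ge\frac{\ln(N/4)}{192}=:b^2,
\]
where $b>0$. This holds for every $\lambda\in(0,1]$. For $\lambda=b/(2N)$ we
obtain
\[
\E[\psi(y_N)-\po]=\lambda\,\E|y_N|\ge\lambda(b-\lambda N)=\frac{b^2}{4N}
=\frac{\ln(N/4)}{768\,N}.
\]
Finally, $|g_j|\le2$ for all $j$ implies $|z_k|\le k$ and $|y_k|\le2k$. The
constraint $X=[-2N,2N]$ therefore leaves the first $N$ iterations unchanged.

\medskip\noindent(ii) Let $n(k)$ be the least number of the form $2^{2^j}$,
$j\ge0$, that is at least $k$, and let $M_k=16k\,n(k)$. When
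$\lceil1/\mu\rceil=k$, let $\zeta$ take each of the values $\pm M_k$ with
probability $1/(2M_k^2)$, and the value $0$ otherwise. This law has mean $0$ and
variance $1$. The probability that any sample of the run is nonzero is at most
\[
\sum_{k\ge1}\frac{k}{M_k^2}\le\sum_{k\ge1}\frac1{256k^3}<\frac12 .
\]

Let $N=2^{2^j}$ with $j\ge3$, and let $\sqrt N<k\le N/4$, so that $n(k)=N$. Let
$A_k$ be the event that exactly one sample of the first $N$ iterations is
nonzero and that it is drawn at iteration $k$. These events are disjoint, and by
independence
\[
\mathbb{P}(A_k)\ge\frac{k}{2M_k^2}=\frac1{512\,kN^2}.
\]
On $A_k$, \eqref{eq:w} gives $|S|=w_kM_k/k\ge2N$ and hence $|y_N|\ge N$.
Consequently
\[
\E[\psi(y_N)-\po]=\E|y_N|\ge\frac1{512N}\sum_{\sqrt N<k\le N/4}\frac1k
=\frac{\ln N-\cO(1)}{1024\,N}.
\]
Letting $j\to\infty$ completes the proof. \qed

\end{document}
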